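# List Sizes of Set-Valued Observers under Fixed and Moving Sparse Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Set-valued state estimation is studied for linear time-invariant plants with $n$ states, $l\le n$ sensors and bounded noise, when an adversary corrupts $\rho$ actuator and sensor channels per step. Beyond $\rho=l/2$ the state cannot in general be confined to one ball of radius proportional to the noise, and we ask how many such balls are needed. The answers hold for almost every plant. If the attacked channels are fixed and $\rho\le l-2$, then $(l-2)/(l-\rho-1)$ balls suffice. If they may change at every step, a bounded number suffices if and only if $\rho<l$. The main result determines the growth exponent of this number for plants with many sensors. For $1/2<\beta<1$, $\varepsilon>0$, $\rho\le\beta l$ and $l\ge l_0(\beta,\varepsilon)$, it is $O((n/l)^{\alpha+\varepsilon})$, where
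$$\alpha=\frac{1}{\log_2\big(2\beta/(2\beta-1)\big)}<1,$$
uniformly in time and in the number of actuators. The exponent $\alpha$ cannot be lowered when $\rho=\beta l$ and at least $2\rho$ actuators are vulnerable.

## I. Introduction

An operator who does not know which actuators and sensors are compromised can treat the attacked set as a hidden mode. Khajenejad and Yong [1] run one set-valued observer per mode, discard the modes with large residuals, and report the union of the remaining estimates. This union is still valid when the attack is too strong for any point estimator.

Its usefulness depends on how many separate pieces it has. There are exponentially many modes, and if the adversary can move, the number of mode sequences also grows exponentially with time. No test can always remove all false modes, since an attack on the channels common to two modes is compatible with both. The relevant question is how many substantially different states the adversary can keep plausible.

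*Literature review.* Conditions for a unique estimate under sensor and actuator attacks with fixed support are given in [2], [3], and the one-half limit appears in [2]. For stronger attacks on a fixed set of sensors, [4] describes the plausible states as a union over all attack locations. The elimination observers of [1], [5] assume a constant mode. Moving supports are treated in [6], which characterizes when the input can be recovered uniquely. We know of no earlier determination of the number of plausible states under moving actuator and sensor attacks.

The static version of the question is list decoding. Generic linear codes attain the generalized Singleton bound of [7], as shown in [8], and a closely related count follows from Mather's work on generic projections [9]. List decoding over time has been studied for specially constructed tree codes [10]. These results do not cover a time-invariant plant, which reuses finitely many parameters at every step against an adversary with unlimited time.

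*Contributions.* We call the number of balls needed the *list size*. For almost every plant with $n\ge l$, we prove the following.

1. For a fixed mode and $\rho\le l-2$, the list size is at most $(l-2)/(l-\rho-1)$. With enough actuators and states, this is optimal up to one sensor (Theorem 1). This part is a short dynamic extension of [8], [9].
2. Under arbitrary switching, the list size is finite exactly when $\rho<l$ (Theorem 2).
3. Under arbitrary switching with $\rho=\beta l$, $1/2<\beta<1$, and at least $2\rho$ vulnerable actuators, the list size is at least of order $(n/l)^{\alpha}$. For $l\ge l_0(\beta,\varepsilon)$ it is at most of order $(n/l)^{\alpha+\varepsilon}$ (Theorem 3, the main result).

The principal new tool is Lemma 3, which justifies counting degrees of freedom despite time invariance. We also borrow superregular matrices from [11], a partition argument from [12], and a pruning argument from [13]. Potentials similar to (3) are used for random block codes in [14].

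*Notation.* $\|\cdot\|$ is the Euclidean norm, $M^\dagger$ the pseudoinverse, and $\mathbf 1$ the all-ones vector. Intervals of time consist of integers, and $[K]=\{1,\dots,K\}$. The symbol $z$ denotes the one-step delay. "Almost every plant" means every $(A,G,C)$ of the given dimensions outside a Lebesgue null set.

## II. Problem Statement

Consider, for $k\ge1$,
$$
\begin{aligned}
x_k&=Ax_{k-1}+Bu_{k-1}+Gd_k+w_k,\\
y_k&=Cx_k+Du_k+a_k+v_k,
\end{aligned}\tag{1}
$$
with state $x_k\in\mathbb R^n$, output $y_k\in\mathbb R^l$ and known input $u_k$. The noises and the initial error satisfy $\|w_k\|,\|v_k\|,\|x_0-\hat x_0\|\le\eta$. The attack $e_k=(d_k,a_k)\in\mathbb R^{m+l}$ acts on $m\ge1$ actuator channels and $l$ sensor channels, and its magnitude is unrestricted. Subtracting the known response, we take $u=0$ and $\hat x_0=0$. Throughout,
$$n\ge l,\qquad \nu\triangleq\lfloor n/l\rfloor .$$

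The *mode* $q_k$ is a set of $\rho\ge1$ channels that contains the support of $e_k$, so there are $Q=\binom{m+l}{\rho}$ modes. The budget $\rho$ thus covers one actuation and the measurement that follows it. The attack is *fixed* if $q_k$ is constant, as in [1], and *moving* if the sequence $q_k$ is arbitrary. In either case, $X_k$ denotes the set of states compatible with $y_1,\dots,y_k$.

**Definition 1 (List Size).** The list size is the least $L$ for which there is a constant $\gamma$ such that, for every $\eta\ge0$, every $k$ and all data, $X_k$ is covered by $L$ closed balls of radius $\gamma\eta$. It is denoted by $L_{\rm fix}$ for fixed attacks and by $L_{\rm mov}$ for moving attacks, and may be infinite.

**Problem 1.** For system (1):

1. Design an observer that encloses $X_k$ in few balls.
2. Decide when the list size is finite.
3. Determine how it depends on $n$, $m$, $l$ and $\rho$.

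An *explanation* of an output on a time interval is a noise-free trajectory that produces that output with an admissible attack. Its initial state is arbitrary unless specified.

## III. Proposed Observer Design

### A. Overview of the Multiple-Model Approach

We apply the three-part architecture of [1] to a window consisting of the last $\min(k,T_0)$ steps.

*1) Mode-Matched Estimates.* Let $\mathbf q$ be an admissible mode sequence on the window. Stack equations (1), together with the initial condition if $k<T_0$, as $\mathbb A^{\mathbf q}\xi=\mathbf b(y)+\text{noise}$. Here $\xi$ collects the states and the attack entries allowed by $\mathbf q$, and $\mathbf b$ is linear. The noise term has norm at most $\delta\triangleq\eta\sqrt{2T_0+1}$. Let $\hat\xi^{\mathbf q}=(\mathbb A^{\mathbf q})^\dagger\mathbf b(y)$, and let $\hat x_k^{\mathbf q}$ be its final state.

*2) Mode Elimination.* The residual is $r^{\mathbf q}=\mathbf b(y)-\mathbb A^{\mathbf q}\hat\xi^{\mathbf q}$. Every compatible sequence satisfies $\|r^{\mathbf q}\|\le\delta$.

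*3) Global Fusion.* Surviving estimates that lie close together are merged.

**Algorithm 1** (at time $k$, with parameter $\gamma$)

1. Compute $\hat x_k^{\mathbf q}$ and $r^{\mathbf q}$ for every $\mathbf q$.
2. Discard $\mathbf q$ if $\|r^{\mathbf q}\|>\delta$.
3. Select a maximal subset of the remaining estimates with pairwise distances greater than $\gamma\delta$.
4. Return the balls of radius $2\gamma\delta$ around the selected points.

### B. Reduction to the Noise-Free Case

**Proposition 1.** Suppose that the explanations of any one output have at most $L$ final states in each of two cases:

- on $T_0$ consecutive steps, with arbitrary initial states;
- on fewer than $T_0$ steps, starting from $x_0=0$.

Then, for a suitable $\gamma$, Algorithm 1 always returns at most $L$ balls, and they cover $X_k$. In particular, the list size is at most $L$.

*Proof.* For $p\le L+1$ mode sequences, consider the linear map
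$$(\xi^1,\dots,\xi^p,y)\mapsto(\mathbb A^{\mathbf q_j}\xi^j-\mathbf b(y))_{j\le p}.$$
Its kernel consists of families of explanations of one output. There are finitely many such maps. Hence there is a $\gamma$ such that any point whose $p$ residuals have norm at most $\delta$ lies within $\gamma\delta/2$ of the kernel.

Taking $p=L+1$ shows that two of any $L+1$ surviving estimates are within $\gamma\delta$. So at most $L$ are selected.

Now take $p=2$ and $\mathbf q_1=\mathbf q_2$. A kernel element has equal final states, since otherwise affine combinations would give infinitely many final states. Thus each state in $X_k$ is within $\gamma\delta$ of the surviving estimate for its mode sequence, and within $2\gamma\delta$ of a selected point. ∎

**Remark 1.** For moving attacks the bank has $Q^{T_0}$ members, and our results bound the size of its output. Without noise, they also bound the computation. One stores $X_k$, extends each stored state by each mode, and removes duplicates. This takes at most $L_{\rm mov}Q$ tests per step.

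## IV. List Size

A *null trajectory* is a noise-free trajectory with zero output and no sparsity constraint. The difference of two explanations of one output is a null trajectory. We first state five lemmas and then the theorems. All proofs are in the Appendix.

Let $\mathcal H_g$ be the space of row vectors of $m+l$ polynomials in $z$, of degree at most $g-1$ on actuator channels and at most $g$ on sensor channels. We say that such rows have *type* $g$. Put $l_{\nu+1}=n-l\nu$ and $l_\nu=l-l_{\nu+1}$. Let $\mathcal H$ be the space of matrices with $l_g$ rows of type $g$, for $g\in\{\nu,\nu+1\}$. We call $H\in\mathcal H$ an *annihilator* of the plant if $H(z)e=0$ along every null trajectory.

**Lemma 1.** For every proper algebraic subset $\mathcal B\subset\mathcal H$, almost every plant has an annihilator outside $\mathcal B$. Moreover, for almost every plant, null trajectories satisfy
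$$a_{t-\nu}=\dots=a_t=0,\quad d_{t-\nu+1}=\dots=d_t=0\quad\Longrightarrow\quad x_t=0.\tag{2}$$

**Lemma 2.** For almost every plant and every $T\ge1$, a null trajectory on $[-\nu,T]$ with $x_1,\dots,x_T$ all nonzero has at least $lT$ nonzero attack entries.

To compare $K\ge2$ explanations at once, let $\mathbb V=\mathbb R^K/\mathbb R\mathbf 1$. Their attacks on $[-\nu,T]$ define an array
$$E_{i,t}=(e^1_{i,t},\dots,e^K_{i,t})\in\mathbb V,$$
and $HE=0$ on $[1,T]$ for every annihilator $H$. Let $R_{i,t}\subseteq[K]$ be the set of explanations that attack channel $i$ at time $t$. Let $\mathcal E_{i,t}\subseteq\mathbb V$ be the image of the vectors supported in $R_{i,t}$. Then $E\in\mathcal E\triangleq\bigoplus_{i,t}\mathcal E_{i,t}$.

For a subspace $Z\subseteq\mathcal E$, let $\mathcal H_gZ\subseteq\mathbb V^{[1,T]}$ be the span of all $hE$ with $h\in\mathcal H_g$ and $E\in Z$. Given $c\ge(K-1)(1+T/\nu)$, define
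$$f(Z)=\dim Z-\sum_{g\in\{\nu,\nu+1\}}\mu_g\dim\mathcal H_gZ,\qquad \mu_g=\max\{l_g-c^2-2c,\,0\}.\tag{3}$$
This compares the unknowns in $Z$ with the equations they face, after setting aside a bounded number of sensors.

**Lemma 3.** For any sets $R_{i,t}$, the function $f$ has a maximizer $Z^*$ that contains all other maximizers, and $Z^*$ is the direct sum of its time slices. For $H$ outside a proper algebraic subset of $\mathcal H$, every $E\in\mathcal E$ with $HE=0$ on $[1,T]$ belongs to $Z^*$.

The next two lemmas concern moving attacks with $\rho\le\beta l$, where $0<\beta<1$.

**Lemma 4.** Let $b>\beta/(1-\beta)$ and $K\ge2$. For $l\ge l_0(\beta,b,K)$, almost every plant has the following property. Suppose that at most $K$ explanations of one output on $[1,T]$, $T\le\nu$, start from a common state and occupy $K_t$ distinct states at time $t$. Then
$$\sum_{t=1}^T(K_t-1)\le bT.\tag{4}$$

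**Lemma 5.** There are integers $l_0,J,R$, depending only on $\beta$, such that for $l\ge l_0$ almost every plant has the following property. At most $R$ explanations of one output on $[-\nu,J\nu]$ can have pairwise distinct states at every time in $[1,J\nu]$.

**Theorem 1 (Fixed Attacks).** Let $\rho\le l-2$. For almost every plant,
$$L_{\rm fix}\le\left\lfloor\frac{l-2}{l-1-\rho}\right\rfloor .$$
If also $n\ge2\rho$ and $m\ge\rho\lfloor\frac{l-1}{l-\rho}\rfloor$, then $L_{\rm fix}\ge\lfloor\frac{l-1}{l-\rho}\rfloor$.

**Theorem 2 (Finiteness under Moving Attacks).** For almost every plant, $L_{\rm mov}$ is finite if and only if $\rho<l$, and $L_{\rm mov}=1$ if $2\rho<l$.

**Theorem 3 (Growth under Moving Attacks).** For $1/2<\beta<1$, let $\alpha(\beta)=1/\log_2\frac{2\beta}{2\beta-1}$.

(i) If $l/2<\rho<l$ and $m\ge2\rho$, then for almost every $(A,G)$ and every $C$,
$$L_{\rm mov}\ge(\nu/2)^{\alpha(\rho/l)}.$$

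(ii) For every such $\beta$ and every $\varepsilon>0$, there are $l_0$ and $c_0$, depending only on $\beta$ and $\varepsilon$, with the following property. For all $n\ge l\ge l_0$, $m\ge1$ and $\rho\le\beta l$, almost every plant satisfies
$$L_{\rm mov}\le c_0\,\nu^{\alpha(\beta)+\varepsilon}.$$
Algorithm 1 achieves this bound with a window $T_0\le c_0\nu$.

## V. Illustrative Example

Take $l=30$, $m=40$, $\rho=20$ and $n=690$, so that $\nu=23$. There are $\binom{70}{20}\approx1.6\times10^{17}$ modes. By Theorem 1, for almost every such plant, two balls are necessary and three are sufficient against a fixed attack.

A moving adversary can do more. Over 21 steps there are 630 output equations, while driving all 40 actuators for the first 16 steps gives 640 unknowns. So some nonzero input of this form is invisible for all 21 steps. Splitting it between two groups of 20 actuators gives two admissible attacks with the same output.

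Neither attack uses the last five steps. The adversary repeats the construction there with four active steps ($160>150$), and once more in the last step ($40>30$). The three binary choices produce eight arbitrarily distant states with the same output.

Each further doubling requires about four times as many states, in agreement with $\alpha(2/3)=1/2$. Theorem 3(ii) shows that no strategy improves on this exponent as the number of sensors grows. We do not claim that $l=30$ is already large enough for that upper bound.

## VI. Conclusion

For almost every plant with $n\ge l$, the compatible states form a bounded number of noise-sized clusters whenever fewer than $l$ channels are attacked per step, even under arbitrary switching. If at most a fixed fraction $\beta<1$ of $l$ is attacked and $l$ is large, the number of clusters is sublinear in $n/l$, and we have identified its limiting exponent.

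The threshold $l_0$ given by the proof is large, and the sharp exponent for small $l$ remains open. The results do not cover plants with prescribed zero patterns. The radius constant $\gamma$ depends on the plant and has not been estimated.

## Appendix: Proofs

There are only countably many windows and support patterns. By Lemma 1, we may therefore assume in each argument that the annihilator avoids the relevant proper algebraic set.

### Proof of Lemma 1

Since $(\nu+1)l>n$, almost every plant satisfies
$$\operatorname{rank}\,[C;CA;\dots;CA^\nu]=n.\tag{5}$$
The hypothesis of (2) gives $CA^rx_{t-\nu}=0$ for $0\le r\le\nu$. Hence $x_{t-\nu}=0$, and so $x_t=0$.

Write $H=[N\ \ P]$, with $N$ acting on $d$ and $P$ on $a$. A row of type $g$ with sensor coefficients $p_0,\dots,p_g$ annihilates all null trajectories exactly when $\sum_rp_rCA^{g-r}=0$ and its actuator coefficient at each lag $r<g$ equals $\sum_{j\le r}p_jCA^{r-j}G$. Under (5), these linear conditions have constant rank.

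Choose $H^\circ\notin\mathcal B$ with $P(0)$ invertible. Let its row $j$ have type $g_j$ and coefficients $N_{j,r}$, $P_{j,r}$. Consider the realization
$$\xi_{j,r}(k)=\xi_{j,r+1}(k-1)-P_{j,r+1}\,s(k-1)+N_{j,r}\,d_k,\qquad 0\le r<g_j,$$
with $\xi_{j,g_j}=0$ and output $s=P(0)^{-1}(\xi_{j,0})_j$. It has $\sum_jg_j=n$ states and satisfies $P(z)s=N(z)d$. Since $s=-a$ on null trajectories, $H^\circ$ is an annihilator. If $d=0$ and $s$ vanishes on $[k,k+\nu]$, then $\xi_{j,r}(k)=\xi_{j,0}(k+r)=0$, so (5) holds.

By Cramer's rule, there is an annihilator that depends rationally on $(A,G,C)$ and equals $H^\circ$ at this plant. Take a polynomial that vanishes on $\mathcal B$ but not at $H^\circ$. Its value at this annihilator is a nonzero rational function of the plant, and so is nonzero almost everywhere. ∎

### Proof of Lemma 2

Write "$He=0$ on $[1,T]$" as a matrix equation with rows $(j,t)$ and columns $(i,t')$. Let $\chi_i=1$ for actuators and $\chi_i=0$ for sensors. The entry is the coefficient $h_{j,i,t-t'}$ if
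$$t'\le t\quad\text{and}\quad t-g_j\le t'-\chi_i.$$
We call these positions *allowed*. All other entries are zero.

Number the rows of type $\nu+1$ first and the actuators first. Order rows and columns by time and then by index. Both $t$ and $t-g_j$ are nondecreasing in the row order, and both $t'$ and $t'-\chi_i$ are nondecreasing in the column order. Two crossing allowed positions can therefore be uncrossed. So if a square submatrix has a perfect matching of allowed positions, its diagonal is allowed.

In the spirit of [11], substitute
$$h_{j,i,r}=\tau^{\,(r+j/(l+1)-i/(m+l+1))^2}.$$
By the rearrangement inequality, the diagonal term of the determinant has strictly the smallest exponent. The determinant is thus nonzero for small $\tau>0$. Consequently, for generic $H$, the rank of each submatrix equals the size of its largest allowed matching.

Restrict the matrix to the columns in the support of $e$. By König's theorem, its allowed positions are covered by a row set $\mathcal R$ and a column set $\mathcal C$, where $|\mathcal R|+|\mathcal C|$ is its rank. The rows outside $\mathcal R$ involve only columns in $\mathcal C$ and must have rank $|\mathcal C|$. Hence $e$ vanishes on $\mathcal C$, which forces $\mathcal C=\emptyset$.

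By (2), each of the $lT$ rows has an allowed position in the support of $e$. So $lT=|\mathcal R|\le|\operatorname{supp}e|$. ∎

### Proof of Lemma 3

*Step 1: the maximizer.* We have $\mathcal H_g(Z+Z')=\mathcal H_gZ+\mathcal H_gZ'$ and $\mathcal H_g(Z\cap Z')\subseteq\mathcal H_gZ\cap\mathcal H_gZ'$. Therefore
$$f(Z+Z')+f(Z\cap Z')\ge f(Z)+f(Z').$$
A sum of maximizers is thus a maximizer, which gives $Z^*$. The map $E_{i,t}\mapsto2^tE_{i,t}$ preserves $f$, and hence preserves $Z^*$. Its eigenspaces are the time slices, so $Z^*$ splits as claimed.

*Step 2: a bound for pencils.* A *pencil* is a pair of spaces $\mathcal N=(\mathcal N^-,\mathcal N^+)$ with two linear maps $\pi_0,\pi_1:\mathcal N^-\to\mathcal N^+$. A *morphism* of pencils is a pair of linear maps commuting with $\pi_0$ and $\pi_1$.

Let $\mathcal Y=(\mathbb V^{[0,T]},\mathbb V^{[1,T]})$, with $(\pi_0y)_t=y_t$ and $(\pi_1y)_t=y_{t-1}$. Fix a type $g$. Let $\mathcal H_g^-Z$ be the span of the signals $hE$ on $[0,T]$, for $h\in\mathcal H_{g-1}$ and $E\in Z$. Then $\mathcal P(Z)=(\mathcal H_g^-Z,\mathcal H_gZ)$ is a subpencil of $\mathcal Y$. We need three facts.

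**(a)** *On any quotient $\mathcal N$ of $\mathcal P(Z)$, some $\pi_1-\lambda\pi_0$ has cokernel of dimension at most $\dim\mathcal N^+/\nu$.*

The space $\mathcal N^+$ is spanned by the images of the delayed rows $z^rE_i$, with $E\in Z$ and $r$ within the degree bound of channel $i$. A functional $\phi$ that vanishes on the image of $\pi_1-\lambda\pi_0$ satisfies $\phi(z^rE_i)=\lambda^r\phi(E_i)$. Every channel permits $r=0,\dots,\nu-1$. By the Vandermonde determinant, the spaces of such functionals for $\nu$ distinct real values of $\lambda$ are independent. One of them has the stated dimension.

**(b)** *On $\mathcal Y/\mathcal P(Z)$, every nontrivial complex combination of $\pi_0,\pi_1$ has kernel of dimension at most $c$.*

Such a combination is onto for $\mathcal Y$, and hence for the quotient. Its kernel therefore has dimension $K-1+\dim\mathcal H_gZ-\dim\mathcal H_g^-Z$. By (a), this is at most $(K-1)(1+T/\nu)\le c$.

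**(c)** *Let $Z\supseteq Z^*$, $\mathcal N=\mathcal P(Z)/\mathcal P(Z^*)$ and $\Delta=\dim\mathcal N^+\ge1$. The morphisms $\mathcal N\to\mathcal Y/\mathcal P(Z)$ form a space of dimension at most $(c^2+2c)\Delta$.*

Applying (b) to $Z^*$ gives $\dim\mathcal N^-\le\Delta+c$. Take $\lambda$ from (a), and a complement $F$ of the image of $\pi_1-\lambda\pi_0$ in $\mathcal N^+$. The restriction of a morphism to $F$ involves at most $(\Delta/\nu)(K-1)T\le c\Delta$ parameters.

Morphisms that vanish on $F$ factor through $\mathcal N/(0,F)$. On this pencil and all its quotients, $\pi_1-\lambda\pi_0$ is onto, so the first space is at least as large as the second. Complexify. As long as the first space is nonzero, it contains some $x\ne0$ killed by a nontrivial combination of $\pi_0,\pi_1$. By (b), the image of $x$ under a morphism lies in a fixed space of dimension at most $c$. Morphisms that kill $x$ factor through the quotient by the subpencil generated by $x$.

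After at most $\Delta+c$ such steps the pencil is zero. The total number of parameters is at most $c\Delta+c(\Delta+c)\le(c^2+2c)\Delta$.

*Step 3: deformation.* Ignore the rows whose type has $\mu_g=0$. The remaining rows induce a map
$$\bar H:\ \mathcal E/Z^*\longrightarrow\bigoplus_g\big(\mathbb V^{[1,T]}/\mathcal H_gZ^*\big)^{l_g}.$$
Failure of injectivity is an algebraic condition on $H$. It therefore suffices to show that $\bar H$ is injective for some $H$.

Suppose that it never is. On an open set where $\bar H$ has constant rank, choose a smooth map $H\mapsto E(H)\in\mathcal E\setminus Z^*$ with $\bar HE(H)=0$. Put $Z=Z^*+\mathbb RE(H)$. Shrink the open set so that every $\dim\mathcal H_gZ$ and $\dim\mathcal H_g^-Z$ is constant. Fix $H$ in it, and let $\Delta_g=\dim(\mathcal H_gZ/\mathcal H_gZ^*)$.

Differentiating in a direction $\dot H$ gives
$$\dot HE+H\dot E\in\bigoplus_g(\mathcal H_gZ^*)^{l_g}.$$
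As $\dot H$ varies, $\dot HE$ covers $\bigoplus_g(\mathcal H_gZ/\mathcal H_gZ^*)^{l_g}$. So the space $\mathcal T$ spanned by $Z^*$ and all derivatives $\dot E$ satisfies
$$\dim\mathcal T\ge\dim Z^*+\sum_gl_g\Delta_g .$$

For $E'\in\mathcal T$ and each retained type, the rule $hE\mapsto hE'$ defines a morphism
$$\mathcal P(Z)/\mathcal P(Z^*)\to\mathcal Y/\mathcal P(Z).$$
For $E'\in Z^*$ this is the zero map. To see that it is well defined for $E'=\dot E$, suppose that $hE\in\mathcal H_gZ^*$. By constant rank, $h$ extends to a smooth family with $h(H)E(H)\in\mathcal H_gZ^*$. Differentiation gives $h\dot E\in\mathcal H_gZ$. The same argument applies to $\mathcal H_g^-$. The rule commutes with $\pi_0$ and $\pi_1$, because these send $h$ to $h$ and $zh$, respectively.

By (c), requiring $\mathcal H_gE'\subseteq\mathcal H_gZ$ imposes at most $(c^2+2c)\Delta_g$ linear conditions on $E'\in\mathcal T$. When $\Delta_g=0$ it imposes none. Let $Z'$ be spanned by $E$ and by all $E'\in\mathcal T$ that meet these requirements. Then
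$$\dim Z'\ge\dim Z^*+\sum_g\mu_g\Delta_g,\qquad\dim\mathcal H_gZ'\le\dim\mathcal H_gZ^*+\Delta_g$$
for the retained types. Hence $f(Z')\ge f(Z^*)$, and so $Z'\subseteq Z^*$. This contradicts $E\notin Z^*$. ∎

### Proof of Lemma 4

*Step 1: replacing subspaces by partitions.* We use the construction of [12], keeping track of inclusions. Let $V\subseteq\mathbb V$ have dimension $r$, and let $\tilde V\subseteq\mathbb R^K$ be its preimage. The coordinate functionals on $\tilde V$ define a loopless matroid of rank $r+1$ on $[K]$. Its flats are the common zero sets of subspaces of $\tilde V$.

Take a maximal chain of flats $\emptyset=F_0\subset\dots\subset F_{r+1}=[K]$. Its successive differences partition $[K]$ into $r+1$ parts, and elements chosen from different parts are independent. Let $U\subseteq\mathbb V$ consist of the vectors that are constant on each part, so $\dim U=r$. If $R_{i,t}\neq[K]$, then
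$$\dim(V\cap\mathcal E_{i,t})=r+1-\operatorname{rank}([K]\setminus R_{i,t})\le\#\{\text{parts inside }R_{i,t}\}=\dim(U\cap\mathcal E_{i,t}).$$
If $R_{i,t}=[K]$, both dimensions equal $r$. Each part lies inside $R_{i,t}$ for at most $\rho$ channels $i$. Therefore
$$\sum_i\dim(V\cap\mathcal E_{i,t})\le\sum_i\dim(U\cap\mathcal E_{i,t})\le\rho(\dim V+1).\tag{6}$$

If $V\subseteq V'$, every flat for $V$ is a flat for $V'$, so the chain can be refined to a maximal chain for $V'$. Nested spaces $V$ can thus be given nested spaces $U$.

*Step 2: the inequality.* Repeat explanations if necessary so that there are exactly $K$. Their differences start at zero and can be extended by zero into the past, so we take $R_{i,t}=\emptyset$ for $t\le0$. Apply Lemma 3 with $c=2(K-1)$. Put $\mu=\mu_\nu+\mu_{\nu+1}\ge l-2c^2-4c$. For large $l$,
$$\rho\le b(\mu-\rho).\tag{7}$$

Let $V_t$ be spanned by all entries, at times up to $t$, of arrays in $Z^*$. Because $T\le\nu$, both row types give $\mathcal H_gZ^*=\bigoplus_tV_t$. Choose nested spaces $U_t$ as in Step 1, and set $Z'=\bigoplus_{i,t}(U_t\cap\mathcal E_{i,t})$.

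By (6), $\dim Z'\ge\dim Z^*$. Also $\mathcal H_gZ'\subseteq\bigoplus_tU_t$, and this space has the same dimension as $\bigoplus_tV_t$. So $Z'$ is a maximizer, and since $\mu>0$, the inclusion must be an equality. From $Z'\subseteq Z^*$ we get $U_t\subseteq V_t$, and hence $U_t=V_t$.

The actual attack array lies in $Z^*$. Explanations in the same part of the partition for $U_t$ therefore have the same attacks up to time $t$. This gives $K_t\le\dim V_t+1$. Finally, by (6),
$$0\le f(Z^*)\le\rho T-(\mu-\rho)\sum_t\dim V_t .$$
Together with (7), this proves (4). ∎

### Proof of Lemma 5

Fix $b>\beta/(1-\beta)$. Choose an integer $p\ge3$ with $\kappa\triangleq1-\beta p/(p-2)>0$, and integers $M>8b$ and $K>2b(p+1)+1$. Set $J=M(p+1)$, $T=J\nu$ and $R=\lceil M\kappa^{-K}\rceil$. Divide $[1,T]$ into $M$ blocks of $(p+1)\nu$ steps, and call the first $p\nu$ steps of each block its *head*.

Suppose that more than $R$ explanations have pairwise distinct states throughout $[1,T]$.

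*Step 1: finding independent explanations.* By Lemma 2, any two of the attacks differ in at least $l(p-2)\nu$ entries on each head. Each attack has at most $\beta lp\nu$ nonzero entries there.

Following [13], we claim that a subfamily whose attacks on a given head have affine dimension at most $r$ has at most $\kappa^{-r}$ members. Suppose that it has at least two members, and let $\Omega$ be the set of entries of the head on which they do not all agree. Then $|\Omega|\ge l(p-2)\nu$, so each member vanishes on at least $\kappa|\Omega|$ of these entries. Hence some entry of $\Omega$ vanishes for at least a fraction $\kappa$ of the members. Those members have smaller affine dimension, and the claim follows by induction.

We can now choose $K$ explanations greedily so that their attacks are affinely independent on every head. At each stage, the claim shows that at most $M\kappa^{-K}$ candidates are excluded.

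*Step 2: counting.* Apply Lemma 3 to these $K$ explanations with $c=(K-1)(1+J)$. Take $l$ large enough for (7) to hold with this $c$. Let $V_t$ be the time-$t$ slice of $\mathcal H_\nu Z^*$, and let $S=\sum_{t=1}^T\dim V_t$.

Since $f(Z^*)\ge0$ and $\mathcal H_\nu\subseteq\mathcal H_{\nu+1}$, we have $\mu S\le\dim Z^*$. A time slice of $Z^*$ has dimension at most $\rho K$ for $t\le0$. By (6), it has dimension at most $\rho(\dim V_t+1)$ for $t\ge1$. With (7), this gives
$$S\le b\big(T+K(\nu+1)\big)\le b\nu\big(M(p+1)+2K\big)<M\nu(K-1).$$

On the other hand, $V_t$ contains the entries of the actual attack array at times $t-\nu+1,\dots,t$. By affine independence, the entries on any head span $\mathbb V$. So within one block, the spaces $V_t$ with $t$ in any one residue class modulo $\nu$ together span $\mathbb V$. Summing over classes and blocks gives $S\ge M\nu(K-1)$, a contradiction. ∎

### Proof of Theorem 1

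*Upper bound.* Put $l'=l-1$ and $K=\lfloor(l'-1)/(l'-\rho)\rfloor+1$, so that $K\rho\le l'(K-1)$. Take modes $q^1,\dots,q^K$, and write $q^I=\bigcap_{j\in I}q^j$. Choose a minimal set $I\subseteq[K]$ with $|I|\ge2$ and
$$\sum_{j\in I}|q^j|-|q^I|\le l'(|I|-1).\tag{8}$$
The set $[K]$ satisfies (8), so $I$ exists. Call a constant matrix $H'$ *rigid* if, for vectors $e^j$ supported in $q^j$ ($j\in I$), equality of all the $H'e^j$ forces equality of all the $e^j$.

We show by Mather's argument [9] that a generic $H'$ with $l'$ rows is rigid. Otherwise, take a nonconstant solution and partition $I$ into classes $I_1,\dots,I_s$, $s\ge2$, on which it has distinct values $\bar e^1,\dots,\bar e^s$. Consider the map
$$\Phi(e^1,\dots,e^s,y)=(H'e^r-y)_{r\le s},\qquad\operatorname{supp}e^r\subseteq q^{I_r}.$$
There are finitely many partitions, so we may assume that $H'$ maximizes the rank of $\Phi$. Kernel elements then extend smoothly to nearby matrices. Differentiation gives $(\dot H\bar e^r)_r\in\operatorname{im}\Phi$ for every $\dot H$.

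Take $\dot H=\omega\phi$, where $\omega\in\mathbb R^{l'}$ is arbitrary and $\phi$ is a functional for which the numbers $\lambda_r=\phi(\bar e^r)$ are distinct. Then $(\lambda_r\omega)_r\in\operatorname{im}\Phi$. Hence $\operatorname{im}\Phi$ is invariant under the map that multiplies block $r$ by $\lambda_r$. It contains every $(\omega,\dots,\omega)$, so by interpolation $\Phi$ is onto.

The kernel of $\Phi$ has dimension at least $|q^I|+1$. Therefore $\sum_r|q^{I_r}|-|q^I|>l'(s-1)$. By minimality of $I$, we also have $\sum_{j\in I_r}|q^j|-|q^{I_r}|\ge l'(|I_r|-1)$ for each $r$. Adding these inequalities contradicts (8).

Next, the nonrigid complex matrices with $l$ rows form an algebraic set of codimension at least two. Indeed, the equation of a hypersurface component would involve some row. That component would then project dominantly onto the other $l-1$ rows, contradicting what was just proved.

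For each $\lambda\in\mathbb C$, evaluation $H\mapsto H(\lambda)$ maps the complexification of $\mathcal H$ onto the constant matrices. A dimension count therefore shows that, for generic $H$, the matrix $H(\lambda)$ is rigid for every $\lambda\in\mathbb C$.

Thus the polynomial matrix by which $H(z)$ acts on attack differences within $I$ has full column rank everywhere, and so has a polynomial left inverse. These differences vanish after a bounded number of steps, and by (2) so do the state differences. For a common initial state they vanish from the start. There are finitely many choices of modes, so Proposition 1 applies with $L=K-1$.

*Lower bound.* Let $K=\lfloor(l-1)/(l-\rho)\rfloor$, so that $K\rho>l(K-1)$. Take $K$ disjoint sets of $\rho$ actuators. The equations $CGd^1=\dots=CGd^K$ have a nonzero solution with these supports. Generically, any $\rho$ columns of $CG$ are independent, so every $d^j$ is nonzero. Any $2\rho$ columns of $G$ are also independent, so the states $Gd^j$ are distinct. They all belong to one set $X_1$ with $\eta=0$. ∎

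### Proof of Theorem 2

Consider a null trajectory with at most $l-1$ nonzero attack entries per step. Generically, any $l$ columns of $[CG\ \ I]$ are independent, so once its state is zero it remains zero. If its state is nonzero at the end of $[-\nu,T]$, Lemma 2 gives $lT\le(l-1)(T+\nu+1)$. Hence the state vanishes after a bounded number of steps.

If $\rho<l$, this applies to the difference of two explanations with the same mode sequence. Proposition 1 then holds with $L=Q^{T_0}$ for some $T_0$. If $2\rho<l$, it applies to any two explanations, and $L=1$.

Now let $\rho\ge l$, with $A$ invertible and $(CG)_{11}\neq0$. For each $j\le k$, any output on $[1,k]$ has the following explanation from $x_0=0$. Attack actuator 1 and sensors $2,\dots,l$ at time $j$, and attack all sensors at the other times. Its final state is a fixed nonzero vector times the first entry of $y_j$. For suitable data these $k$ states are distinct, so $L_{\rm mov}=\infty$. ∎

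### Proof of Theorem 3

*(i)* Let $G_1$ consist of the first $2\rho$ columns of $G$. Generically, $A$ is invertible and $[G_1\ AG_1\cdots A^{p-1}G_1]$ has full column rank whenever $2\rho p\le n$. The claim is trivial for $\nu\le2$. Otherwise, use a horizon of $h_0=\nu-2$ steps, divided into phases as follows.

When $h_j\ge1$ steps remain, let $p_j=\lfloor lh_j/(2\rho)\rfloor+1\le h_j$. Starting from state zero, allow inputs on the $2\rho$ actuators for the next $p_j$ steps only. Since $2\rho p_j>lh_j$, some nonzero such input gives zero output on all $h_j$ remaining steps. Its final state is nonzero, because $2\rho p_j\le l(h_j+2)\le n$. Scale it so that this final state has norm $3^j$.

Write this input as the difference of two inputs, each using $\rho$ actuators. Continue with $h_{j+1}=h_j-p_j$ until $h_r=0$.

The phases are disjoint in time. Choosing one of the two inputs in each phase gives $2^r$ admissible attacks with the same output and distinct final states.

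Put $\theta=1-l/(2\rho)<1/2$, so that $\theta^{-\alpha(\rho/l)}=2$. Then $h_{j+1}\ge\theta h_j-1$, and hence $h_{j+1}+2\ge\theta(h_j+2)$. Therefore $2\ge\theta^r\nu$, which gives $2^r\ge(\nu/2)^{\alpha(\rho/l)}$.

*(ii)* Choose $b'>b>\beta/(1-\beta)$. Put $\theta=(1-1/b')/2$, and define $\alpha'\in(0,1)$ by $2\theta^{\alpha'}=1$. As $b'\downarrow\beta/(1-\beta)$, we have $\alpha'\to\alpha(\beta)$. So we may assume that $\alpha'\le\alpha(\beta)+\varepsilon$. Choose $K>2b+1$ with
$$\Lambda\triangleq\sum_{k=1}^{K-1}\frac1{k+1}\ge\Big(\frac1b-\frac1{b'}\Big)^{-1}.\tag{9}$$
Take $l$ large enough for Lemmas 4 and 5, and set $T_0=(J+1)\nu+1$. We verify the hypothesis of Proposition 1.

*Step 1: reduction to the last $\nu$ steps.* Take finitely many explanations of one output with distinct final states. Working backward in time, whenever several share a state, give them all the past of one of them. This is admissible because switching is arbitrary. The explanations now form a forest, in which paths that have separated never meet again.

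On a full window, indexed as $[-\nu,J\nu]$, Lemma 5 leaves at most $R$ nodes at time 1. On a shorter window starting from $x_0=0$, there is a single root.

Consider a node with more than $\nu$ steps remaining. Its descendants $\lceil\nu/2\rceil$ steps later are distinct during at least $\nu/2$ of the next $\nu$ steps. By (4) and $K>2b+1$, there are at most $2b+1$ of them. After at most $2(J+2)$ such advances, we are left with at most $R(2b+1)^{2(J+2)}$ trees, each of depth at most $\nu$. It remains to count the paths in one such tree.

*Step 2: a binary tree of separations.* Given a set of at least two paths, find the first time at which their states are not all equal. Let $h$ be the number of steps from that time to the end, inclusive. Split the set into two nonempty groups that share no state at that time, and repeat within each group.

This produces a binary tree whose leaves are the paths. Each internal node $v$ has a height $h_v\in[1,\nu]$, and heights do not increase downward. Let $S_v$ be the sum of the heights of the internal nodes in the subtree of $v$, with $S_v=0$ at leaves. We claim that
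$$S_v\le b'h_v.\tag{10}$$

List the internal nodes of this subtree by nonincreasing height, $h_{(1)}\ge h_{(2)}\ge\cdots$, with parents before children. Removing the first $k\le K-1$ nodes leaves $k+1$ subtrees. Choose one path from each. These paths agree before the last $h_v$ steps, and each removed node contributes one additional distinct state during its last $h_{(i)}$ steps. So (4) gives
$$h_{(1)}+\dots+h_{(k)}\le bh_v.\tag{11}$$

If the subtree has at most $K-1$ internal nodes, this proves (10). Otherwise, (11) with $k=K-1$ shows that $(k+1)h_{(k)}\le bh_v/\Lambda$ for some $k\le K-1$. Apply (10) inductively to the $k+1$ subtrees for this $k$. Using (9), we obtain
$$S_v\le bh_v+(k+1)b'h_{(k)}\le bh_v(1+b'/\Lambda)\le b'h_v .$$

*Step 3: counting leaves.* Let $v_1,v_2$ be the children of $v$. By (10),
$$S_{v_1}+S_{v_2}=S_v-h_v\le2\theta S_v.$$
By concavity and $2\theta^{\alpha'}=1$, the quantity
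$$S_v^{\alpha'}-S_{v_1}^{\alpha'}-S_{v_2}^{\alpha'}$$
is nonnegative. If one child is a leaf, it is at least $1-(2\theta)^{\alpha'}>0$, because $S_v\ge1$.

The sum of these quantities over all internal nodes is $S_{\rm root}^{\alpha'}\le(b'\nu)^{\alpha'}$. Each internal node has at most two leaf children, so the number of leaves is at most
$$\frac{2(b'\nu)^{\alpha'}}{1-(2\theta)^{\alpha'}}.$$

Together with Step 1, this bounds the number of final states by $c_0\nu^{\alpha(\beta)+\varepsilon}$, where $c_0\ge J+2$ depends only on $\beta$ and $\varepsilon$. Proposition 1 completes the proof.
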